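# Pivot Tree Based Affine Formations: Order-Optimal Accuracy and Local Self-Reconstruction under Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium units make a multi-agent system (MAS) affinely localizable without a generic configuration, but they do not control its accuracy, its speed, or the cost of repairing it. This paper determines the best achievable orders of these quantities under bounded degree. The dimension $d$ and the $d+1$ leaders are fixed, the sensing range is unrestricted, and followers with arbitrary distinct nominal positions join and leave cooperatively, one at a time.

For $N$ followers, a deterministic protocol maintains a framework of equilibrium units with bounded degree, $O(\log N)$ layers and error amplification $O(\rho+\log N)$. Here $\rho=1$ if the followers lie in the leaders' simplex. For every configuration, no bounded-degree framework has amplification of smaller order. Each event costs $O(\log N)$ local operations in the worst case and changes no remaining agent's nominal position. This cost is optimal among bounded-degree local protocols whose amplification is bounded in terms of $N$ and $\rho$.

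For integrator chains with a common orientation and instantaneous repairs, a control law that communicates only at events settles in time $O(\log N)$ and needs no dwell time. Its gain is constant for single integrators and logarithmic in the maximal swarm size otherwise.

## I. Introduction

In affine formation maneuver control, a few leaders translate, rotate, scale and shear an entire swarm, while the followers use only relative measurements [1]–[3]. For a large swarm whose membership changes, the design has two tasks:

1. Find a sparse nominal framework that carries the leaders' motion to every follower quickly and accurately.
2. Preserve this quality by local interaction when agents join or leave.

The first task is usually treated by optimization. Weights are computed from a linear matrix inequality in [2], and jointly with the topology from a mixed-integer semidefinite program in [4]. The convex and multicluster designs of Li, Leus and Rajan [5] balance sparsity against convergence speed for several hundred agents. These methods treat a given configuration. Scaling laws are known for displacement-based formations on lattices [6]. Affine weights, however, are signed and dictated by the geometry, so errors can be magnified at every hop.

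The second task is usually treated by incremental construction. Self-reconfigurable hierarchical frameworks are studied in [7]. Local vertex addition and deletion for affine frameworks in general position are given in [8], and topology changes for non-uniform scaling formations in [9]. Our starting point is the work of Zhu, Zhou and Huang [10]. They remove the generic assumption by stacking *equilibrium units* in a layerable graph, and they repair a departure by shifting agents along an inheritance path. This preserves affine localizability. It does not bound the sensitivity to measurement errors, and one departure can relocate a constant fraction of the swarm (Remark 1). To our knowledge, no earlier construction, static or dynamic, combines bounded degree with accuracy and settling time of optimal order for arbitrary configurations.

We obtain such a construction from a structure called a *pivot tree*. Followers are grouped into cells of at most $d+1$ agents, and all members of a cell refer to the same parent cell. Products of weights along the tree then collapse to the affine coordinates of a descendant with respect to an ancestor. The main difficulty is to keep these coordinates bounded with only *one* replacement for each lost member, because several replacements would make the repair branch through the tree. A triangular invariant, ordered by the seniority of the members, achieves this and does not deteriorate over time.

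Several ingredients are classical. Bases with bounded coordinates are barycentric spanners [11], and our coordinate estimate is the growth estimate of partial pivoting [12]. We also use hierarchies of geometric kernels [13], bottom-up heap construction [14], and the logarithmic method with gradual rebuilding [15], [16]. The lower bound on repair cost adapts the encoding method of Sleator, Tarjan and Thurston [17].

There are three contributions, all in the setting of Section II.

1. For every configuration, the least error amplification of a bounded-degree framework is $\Theta(\rho+\log N)$. Layerable frameworks of equilibrium units attain it, so cycles gain at most a constant factor (Theorems 1 and 2).
2. This accuracy can be maintained with $O(\log N)$ local operations per event, and that order is necessary (Theorems 3 and 4).
3. With instantaneous repairs and a common orientation, the resulting open system satisfies an explicit exponential error bound that does not depend on the frequency of events (Theorem 5).

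Corollary 1 extends the accuracy and repair guarantees to a limited sensing range, for swarms that remain full-dimensional at the scale of that range.

## II. From Equilibrium Unit to Pivot Tree

Fix $d\ge1$, and put $r=d+1$ and $\Lambda=3^r$. The MAS has $r$ permanent leaders, labelled $1,\dots,r$, and a varying number $N$ of followers. Agent $i$ has a nominal position $\chi_i\in\mathbb R^d$ and a homogeneous position $\bar\chi_i=\operatorname{col}\{\chi_i,1\}\in\mathbb R^r$. In linear-algebraic statements we identify $i$ with $\bar\chi_i$.

**Assumption 1.** The nominal positions of the agents present are distinct, and those of the leaders are affinely independent.

Except in Section IV-B, an agent can sense any neighbor assigned to it. Real arithmetic is exact. Implicit constants depend only on $d$ unless stated otherwise, and $\log N$ inside asymptotic notation means $\log(N+2)$.

Let $\rho\ge1$ be the largest $\ell_1$-norm of a follower's barycentric coordinates with respect to the leaders. Thus $\rho=1$ exactly when all followers lie in the leaders' simplex.

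A *framework* assigns to each follower $i$ a set of in-neighbors $j$ and nonzero weights $w_{ij}$ such that
$$\sum_j w_{ij}(\chi_i-\chi_j)=0 .$$
Its Laplacian is given by $(\Omega e)_i=\sum_jw_{ij}(e_i-e_j)$, with zero rows for the leaders. It is *affinely localizable* if the follower block $\Omega_{ff}$ is invertible. It has *degree at most $\Delta$* if every agent has at most $\Delta$ in- and out-neighbors in total.

In the terminology of [10], a graph is *layerable* if it is acyclic, and an *equilibrium unit* is a minimal affinely dependent set of at least three points.

### A. Performance Limits under Bounded Degree

**Definition 1.** *(Error amplification)* For an affinely localizable framework, $\Gamma$ is the largest value of $\max_i|e_i|$ over all real $e_i,\eta_{ij}$ such that $e$ vanishes on the leaders, $|\eta_{ij}|\le1$, and
$$\sum_j w_{ij}(e_i-e_j+\eta_{ij})=0\quad\text{for every follower } i. \tag{1}$$

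Thus $\Gamma$ is the worst equilibrium position error, in each coordinate, per unit error in the relative measurements. Rescaling an agent's gain does not change it.

**Theorem 1.** *(Limits for every configuration)* Consider an affinely localizable framework with $N\ge1$ and degree at most $\Delta\ge2$. Cycles are allowed. Put $J=\log_\Delta(N/r)-1$.

1. $\Gamma\ge\max\{\rho,J\}$.
2. Suppose $\sum_j|w_{ij}|\le W$ for all $i$. The solution of $\dot e_f=-\Omega_{ff}e_f$ with $e_f(0)=\mathbf 1$ has an entry that is at least $1/2$ for all $0\le t\le J/(18W)$.
3. If in addition $\Omega_{ff}$ is symmetric, then $\lambda_{\min}(\Omega_{ff})\le r\Delta W/N$.

*Proof.* See Appendix A.

*Remark 1.* Equilibrium units alone can be far from these limits. Take $d=1$, with leaders at positions $0$ and $N+1$ and followers at $1,\dots,N$. Let the follower at $1$ sense both leaders, and let the follower at $i\ge2$ sense the agents at $i-1$ and $i-2$. This is a valid construction in the sense of [10], with $\rho=1$. However, (1) admits $e_i=3i(i-1)/2$. Also, when the first follower leaves, every inheritance path relocates at least $(N-1)/2$ agents. Symmetric stress matrices face a different obstacle: by part 3, bounded degree and bounded weights force a time constant of order at least $N$.

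### B. Pivot Lists and Pivot Trees

**Definition 2.** *(Pivot list)* A pivot list of a finite set $S\subset\mathbb R^r$ is a sequence $b_1,\dots,b_k\in S$, together with linear functionals $f_1,\dots,f_k$, such that
$$f_j(b_j)=1,\qquad f_j(b_l)=0\ \ (l<j),\qquad |f_j(x)|\le2\ \ (x\in S). \tag{2}$$
The list is *complete* if $S\subset\operatorname{span}\{b_1,\dots,b_k\}$.

**Lemma 1.** *(Single replacement)*

1. A pivot list is linearly independent. If it is complete, every $x\in S$ can be written as $x=\sum_j\alpha_jb_j$ with $\sum_j|\alpha_j|\le\Lambda-1$.
2. Delete an element from $S$, and also from the list if it occurs there. What remains is a pivot list. If the list was complete, it now misses at most one dimension of $\operatorname{span}S$.
3. Let a linear functional $f$ vanish on the list, and let $y\in S$ satisfy $|f(y)|\ge\frac12\max_S|f|>0$. Appending $y$ with the functional $f/f(y)$ gives a pivot list.

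To find replacements locally, we use small summaries. A subset $Q\subset S$ is a *$\theta$-sketch* of $S$ if $\max_Q|f|\ge\theta\max_S|f|$ for every linear $f$. The next lemma is an elementary version of the kernel bound in [13].

**Lemma 2.** For $0<\tau<1$, every finite subset of $\mathbb R^r$ has a $(1-\tau)$-sketch with at most $\lceil2r/\tau\rceil^r$ elements.

**Definition 3.** *(Pivot tree)* A pivot tree is a rooted tree of *cells*, each with at most two children. The cells hold disjoint nonempty lists $B_c$ of followers. Write $S_c$ for the set of followers in the subtree of $c$. We require:

1. $B_c$ is a complete pivot list of $S_c$.
2. Each cell has a fixed integer *level* $h_c\ge0$ that exceeds the levels of its children.
3. Each cell stores a $(1-(h_c+2)^{-2})$-sketch $Q_c$ of the union of $B_c$ and its children's sketches, chosen by Lemma 2.

The level of a tree is that of its root. Since
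$$\prod_{j=0}^h\bigl(1-(j+2)^{-2}\bigr)=\frac{h+3}{2(h+2)}>\frac12,$$
every $Q_c$ is a $\frac12$-sketch of $S_c$. The cell of any $y\in Q_c$ can be found by descending through the sketches that contain $y$.

Three operations act on pivot trees.

**Promote$(c)$.** Let $Q$ be the union of the children's sketches. If $Q\subset\operatorname{span}B_c$, do nothing. Otherwise choose a linear $f$ that vanishes on $B_c$ but not on all of $Q$, and choose $y\in Q$ maximizing $|f|$. Append $y$ to $B_c$ with the functional $f/f(y)$. Then apply Extract$(y)$ to the child's subtree that contains $y$.

**Extract$(x)$.** Remove $x$ from the list of its cell $c$, and call Promote$(c)$ once. Delete $c$ if its list is empty. Recompute the sketches from there up to the root of the tree being operated on.

**Merge$(T_1,T_2)$.** Create a cell $c$ with an empty list, with the two roots as children, and with level one more than the larger of their levels. Call Promote$(c)$ until it does nothing. Then compute $Q_c$.

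**Lemma 3.** Extract and Merge return pivot trees, possibly empty in the case of Extract. Extract modifies cells on only one path from the root. Merge creates one cell and performs at most $r$ extractions from the two trees. For every surviving old cell $c$, the set $S_c$ does not grow and the distance from $c$ to the root does not decrease.

*Proofs of Lemmas 1–3.* See Appendix B.

## III. Fluidity of the Pivot Framework

### A. Flow-in and Flow-out Actions

An *event* is the flow-in or flow-out of one follower. A newcomer could violate (2), so we never insert it below an existing cell. Instead, the followers are partitioned into pivot trees, which form an *old forest* and a *young forest*.

**Insert$(x)$.** Add a tree of level $0$ containing only $x$ to the young forest. If two young trees now have the same level, merge one such pair.

The members of the root cells of both forests are also arranged in one additional pivot tree, called the *crown*. Initially there are no followers. An event concerning $x$ is processed as follows.

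*Step 1.* Discard the crown.

*Step 2.* For a flow-in, call Insert$(x)$. For a flow-out, apply Extract$(x)$ to its tree.

*Step 3.* Do the following twice: if the old forest is nonempty, extract a member of one of its roots and insert it into the young forest.

*Step 4.* If the old forest is empty, declare the young forest old and start an empty young forest.

*Step 5.* Form a new singleton tree of level $0$ for each member of a forest root. Merge these trees in pairs, round by round, until one remains. This tree is the new crown.

### B. Affine Localizability and Accuracy

The *seat* of a follower is its crown cell if it has one, and its forest cell otherwise. We regard the list of leaders as the parent cell of the crown root. Every seat then has a parent.

If the seat of $i$ has parent $c'$, define the weights of $i$ by the unique expansion
$$\bar\chi_i=\sum_{j\in B_{c'}}w_{ij}\bar\chi_j . \tag{3}$$
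The in-neighbors of $i$ are the agents with nonzero coefficients. We call the result the *pivot framework*. Put
$$H=H(N)=1+\lceil\log_2(6N+6)\rceil .$$

**Theorem 2.** *(Order-optimal accuracy under arbitrary events)* Under Assumption 1, the following hold after every event that leaves $N\ge1$ followers.

1. Each forest has at most $H$ trees. Every root-to-leaf path in a forest or in the crown has at most $H$ cells.
2. Each follower forms an equilibrium unit with its in-neighbors. Moreover, $\sum_jw_{ij}=1$ and $\sum_j|w_{ij}|\le\max\{\Lambda,\rho\}$.
3. The pivot framework is affinely localizable and layerable, with at most $2H$ layers. In-degrees are at most $r$ and out-degrees are at most $4r$.
4. $\Gamma\le2\Lambda^3(\rho+H)$.

*Proof.* See Appendix C.

The identity behind part 4 is also needed in Section IV. For $x\in\operatorname{span}B_c$, let $\alpha^c_b(x)$ be its coordinates in $B_c$. Given values $z_j$ in a normed space, one for each agent, define
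$$Z_c(x)=\sum_{b\in B_c}\alpha^c_b(x)z_b,\qquad \mu_c=\max_{x\in S_c}\|Z_c(x)\| .$$
Let $c$ be a seat with parent $c'$. By (3) and the uniqueness of coordinates, $\sum_b\alpha_b^c(x)w_{bj}=\alpha^{c'}_j(x)$. Hence
$$\sum_{b\in B_c}\alpha^c_b(x)\sum_jw_{bj}z_j=Z_{c'}(x). \tag{4}$$
Measured by $\mu$, an inherited error therefore passes from parent to child with gain at most one, whatever the signs of the weights.

*Remark 2.* The chain of promotions plays the role of the inheritance path in [10]. Here an agent inherits only a place in the graph, so no nominal position changes. By Theorem 1, part 4 is optimal for every individual configuration, up to a factor depending on $d$ and the permitted degree.

## IV. Localized Reconstruction and Maneuver Control

### A. Cost of Localized Communication

**Definition 4.** *(Local protocol)* Agents communicate over an undirected *link graph*. Its degree is at most $\Delta$ at all times, and between events it contains every edge of the framework. A *local operation* is one of the following:

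1. sending a packet along a link;
2. dropping a link;
3. an *introduction*, in which an agent links two of its link neighbors.

A newcomer starts with one link, to a contact that the protocol does not choose. A departing agent takes part in the repair and leaves once its links have been dropped. Events are processed one at a time.

**Theorem 3.** *(Logarithmic repair)* A deterministic local protocol with $\Delta=O(1)$ carries out Steps 1–5 and updates all weights in $O(\log N)$ local operations per event, in the worst case. Each packet and each agent's memory hold $O(\log^{2r}N)$ numbers.

*Proof.* See Appendix D.

This cost cannot be reduced even by accepting far worse accuracy.

**Theorem 4.** *(Logarithmic repair is necessary)* Fix $d$, $\Delta$ and any finite-valued function $\bar\Gamma$. Suppose a local protocol keeps the framework affinely localizable with $\Gamma\le\bar\Gamma(N)$ whenever $\rho=1$. Then for all large $N$ there is a sequence of $N$ flow-ins followed by $N$ flow-outs, with $\rho=1$ throughout, on which it performs $\Omega(N\log N)$ local operations. The implicit constant depends only on $d$ and $\Delta$. The bound holds even with unlimited packets and memory and with advance knowledge of the events.

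*Proof.* See Appendix E.

### B. Limited Sensing Range

Suppose that sensing edges may have nominal length at most $R$. Divide the nominal region into *zones*, arranged in a fixed rooted tree of bounded degree with at most $L$ zones on any path from the root. Assume the following.

- The union of a zone and its parent has diameter at most $R$. So does the union of the root zone and the leaders.
- For a fixed $\theta>0$, the convex hull of the leaders contains a ball of radius $\theta R$. After initialization, so does the convex hull of the followers of each zone, at all times.
- A newcomer's contact lies in its own zone.

Each zone maintains its own forests and crown. The parent of its crown root is the crown root of the parent zone, or the list of leaders for the root zone.

**Corollary 1.** Under these assumptions, the framework is layerable and affinely localizable, has bounded degree and edges of nominal length at most $R$, and satisfies $\Gamma=O(L^2+\log N)$. Each event costs $O(\log N)$ local operations. The constants depend on $d$, $\theta$ and the degree of the zone tree. If some follower is at nominal distance $\Omega(LR)$ from the leaders, then every affinely localizable bounded-degree framework with edges of length at most $R$ has $\Gamma=\Omega(L^2+\log N)$.

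*Proof.* See Appendix F.

### C. Maneuver Control without Dwell Time

We return to the pivot framework of Section III. Each follower is an $n$-th order integrator with state $x_i=\operatorname{col}\{p_i,\dot p_i,\dots,p_i^{(n-1)}\}$. Its desired position is $p_i^*(t)=A(t)\chi_i+b(t)$, where $A$ and $b$ are of class $\mathcal C^n$. The leaders follow their desired trajectories exactly.

Let $x_i^*$ be the desired state. The tracking error $e_i=x_i-x_i^*$ of a follower obeys
$$\dot e_i=Ce_i+D(u_i+\delta_i). \tag{5}$$
Here $(C,D)$ is the chain of $n$ integrators in $\mathbb R^d$, and $\delta_i$ is the input disturbance minus the $n$-th derivative of $p_i^*$. In particular, $\delta_i=0$ for the undisturbed polynomial maneuvers of degree less than $n$ considered in [10].

For a state $x=\operatorname{col}\{x^1,\dots,x^n\}$, define
$$\xi_k(x)=\sum_{l=1}^k\binom{k-1}{l-1}2^{k-l}x^l,\qquad \|x\|=\max_{k\le n}|\xi_k(x)|,$$
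where $|\cdot|$ is the Euclidean norm. Along $\dot x=Cx+Du$,
$$\dot\xi_k=-2\xi_k+\xi_{k+1}\quad(k<n),\qquad |\dot\xi_n-u|\le a\|x\|. \tag{6}$$
The constant $a\ge0$ depends only on $n$, and $a=0$ for $n=1$. For a gain $\kappa$, put $Fx=Cx-\kappa D\xi_n(x)$.

**Assumption 2.** Repairs are instantaneous on the time scale of the motion, and each bounded time interval contains finitely many events. The agents share a common orientation. Follower $i$ measures $x_i-x_j+\eta_{ij}$ for each in-neighbor $j$. The signals $\eta_{ij}$ and $\delta_i$ are measurable and satisfy $\|\eta_{ij}(t)\|\le\varepsilon$ and $|\delta_i(t)|\le\kappa\varepsilon$ for all $t$.

Each follower carries an *offset* $o_i$, which is zero at time $0$. Leaders always have zero offset. The control law is
$$u_i=-\kappa\,\xi_n(s_i),\qquad s_i=\sum_jw_{ij}(x_i-x_j+\eta_{ij}+o_j),\qquad \dot o_i=Fo_i. \tag{7}$$

At an event, *mark* every forest cell that was created or whose list changed, together with its ancestors. Once the new weights are installed, perform the reset
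$$o_i\leftarrow s_i \tag{8}$$
first in the crown and then in the marked non-root forest cells, always treating parents before children.

An offset is transmitted when it is reset or when a new edge is installed. Between events, its recipients integrate $\dot o=Fo$ themselves. There are $O(\log N)$ marked cells, so the bound of Theorem 3 is preserved for fixed $n$. The offsets serve a purpose similar to that of bumpless transfer between controllers: they prevent a promoted agent from passing its own error to its new descendants.

**Lemma 4.** Let $\kappa\ge a$ and $\dot\zeta=F\zeta+D\nu$ on an interval starting at $t_0$. Let $M\ge0$ be a $\mathcal C^1$ function with $\dot M\ge-M$ and $(\kappa-a)M+\dot M\ge|\nu|$. If $\|\zeta(t_0)\|\le M(t_0)$, then $\|\zeta\|\le M$ throughout the interval.

*Proof.* Put $y_k=|\xi_k(\zeta)|-M$ and $y=\max\{0,y_1,\dots,y_n\}$. By (6), almost everywhere,
$$\dot y_k\le-2y_k+y\quad(k<n),\qquad \dot y_n\le-\kappa y_n+ay .$$
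So the absolutely continuous function $y$ satisfies $\dot y\le0$ almost everywhere. Since $y(t_0)=0$, it stays zero. ∎

**Theorem 5.** *(Stability under arbitrarily frequent events)* Let Assumptions 1 and 2 hold, with a pivot framework in place at time $0$. Suppose there are never more than $N$ followers. Let $H=H(N)$, let $\rho$ bound the barycentric norms of all followers that ever appear, and choose $\kappa\ge1+2aH$. Put $E_0=\max_i\|e_i(0)\|$. Under (7) and (8), every follower $i$ present since time $t_i\ge0$ satisfies
$$\|e_i(t)\|\le \mathrm e^{-(t-t_i)/2}\|e_i(t_i)\|+\Lambda^2\min\{4,\,4^H\mathrm e^{-t/2}\}E_0+5\Lambda^3(\rho+H)\varepsilon . \tag{9}$$

*Proof.* Put $z_i=e_i-o_i$ and $v_i=\sum_jw_{ij}(z_j-\eta_{ij})$. By (3), $\sum_jw_{ij}=1$ and $\sum_jw_{ij}x_j^*=x_i^*$, so $s_i=e_i-v_i$. Between events, therefore,
$$\dot e_i=Fe_i+D\nu_i,\qquad \dot z_i=Fz_i+D\nu_i,\qquad \nu_i=\kappa\xi_n(v_i)+\delta_i. \tag{10}$$
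The reset (8) sets $z_i=v_i$. Define $Z_c$ and $\mu_c$ from these $z_i$.

Fix $\lambda\in\{0,\frac12\}$ and let $q_\lambda=\kappa/(\kappa-a-\lambda)\ge1$. For $\ell\ge0$, define
$$\begin{aligned}
M_\ell&=q_\lambda^{\ell}\Lambda E_0\mathrm e^{-\lambda t}+q_0^{\ell}(\Lambda\rho+\ell\Lambda^2)\varepsilon,\\
M'_\ell&=q_\lambda^{H+\ell}\Lambda^2E_0\mathrm e^{-\lambda t}+q_0^{H+\ell}(\Lambda^2\rho+H\Lambda^3+\ell\Lambda^2)\varepsilon .
\end{aligned}$$
Then $M'_0=\Lambda M_H$. Direct substitution shows that, for $\ell\ge1$, both families satisfy
$$M_\ell\ge M_{\ell-1}+\Lambda^2\varepsilon,\qquad \dot M_\ell\ge-M_\ell,\qquad (\kappa-a)M_\ell+\dot M_\ell\ge\kappa(M_{\ell-1}+\Lambda^2\varepsilon). \tag{11}$$

We claim that the following bounds hold at all times:

- $\mu_c\le M_\ell$ for a crown cell at depth $\ell$, where the crown root has depth $1$;
- $\mu_c\le M'_\ell$ for a forest cell at distance $\ell$ from its root.

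They hold at time $0$, since $\mu_c\le\Lambda E_0$ by Lemma 1. The bound for a forest root always follows from the crown bounds. Indeed, its members belong to the crown, so $\|z_b\|\le M_H$ for each member $b$, and $\mu_c\le\Lambda M_H=M'_0$.

*1) Flow.* Let $c$ be a seat with parent $c'$, and let $x\in S_c$. By (10) and (4), $\zeta=Z_c(x)$ obeys $\dot\zeta=F\zeta+D\nu$ with
$$\nu=\kappa\,\xi_n\Bigl(Z_{c'}(x)-\sum_{b,j}\alpha^c_b(x)w_{bj}\eta_{bj}\Bigr)+\sum_b\alpha_b^c(x)\delta_b .$$
If $c$ is not the crown root, then $S_c\subset S_{c'}$, and Lemma 1 gives $|\nu|\le\kappa(\mu_{c'}+\Lambda^2\varepsilon)$. If $c$ is the crown root, then $Z_{c'}=0$ and
$$|\nu|\le\kappa\Lambda(\rho+1)\varepsilon\le\kappa(M_0+\Lambda^2\varepsilon).$$
Lemma 4 and (11), applied from parents to children, preserve the claim until the next event.

*2) Jump.* Suppose the members of $c$ are reset. By (4),
$$Z_c(x)=Z_{c'}(x)-\sum_{b,j}\alpha^c_b(x)w_{bj}\eta_{bj}.$$
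Hence $\mu_c\le\mu_{c'}+\Lambda^2\varepsilon$, or $\mu_c\le\Lambda\rho\varepsilon$ if $c$ is the crown root. By the first inequality in (11), the claim holds in the new crown, then at the forest roots, and then in all marked cells.

An unmarked non-root forest cell keeps its members and their values $z_b$. By Lemma 3, its set $S_c$ has not grown and its distance from the root has not decreased. Its bound therefore remains valid. This proves the claim.

*3) Tracking error.* If the seat of $i$ has parent $c'$, then $v_i=Z_{c'}(\bar\chi_i)-\sum_jw_{ij}\eta_{ij}$. The claim thus gives $|\nu_i|\le\kappa(M'_{H-1}+\Lambda^2\varepsilon)$ at all times. The error $e_i$ is continuous across events, because $\chi_i$ does not change. Lemma 4 yields
$$\|e_i(t)\|\le M'_H(t)+\mathrm e^{-(t-t_i)/2}\|e_i(t_i)\| .$$
Finally, $\kappa\ge1+2aH$ implies $q_0^H\le(1-\frac1{2H})^{-H}\le2$ and $q_{1/2}\le2$. Taking the better of the two values of $\lambda$, and using $4\Lambda^2\le\Lambda^3$, gives (9). ∎

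*Remark 3.* The bound (9) has three consequences.

1. It contains neither the number of events nor the initial errors of other newcomers. Analyses of open systems with externally imposed topologies typically use an average dwell time [18]. Here the choice of topology and offsets makes one unnecessary.
2. If $\varepsilon=0$, the errors of the original followers fall below $\tau E_0$ within time $O(\log N+\log(1/\tau))$. If also $E_0=0$, these followers remain exactly on their desired trajectories through all events.
3. For $n=1$, the gain $\kappa=1$ works for every swarm size. Without events or noise, (7) is then the usual Laplacian law. For bounded $\rho$, its settling time has the optimal order by Theorem 1.

## V. Conclusion

Under bounded degree, layerable frameworks of equilibrium units attain the optimal order of accuracy for every nominal configuration. They can keep this accuracy through any sequence of single arrivals and cooperative departures, at the optimal local cost $\Theta(\log N)$ and without relocating any agent. With offsets exchanged at instantaneous repairs, the closed loop is stable without a dwell time.

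The constants are exponential in $d$ and have not been optimized. Simultaneous unannounced failures are not covered, and we do not know whether the logarithmic gain used for $n\ge2$ is necessary.

## Appendix

### A. Proof of Theorem 1

Let $\operatorname{dist}(i)$ be the hop distance from $i$ to the leaders, ignoring edge directions. It is finite, since the indicator of a component without leaders would lie in $\ker\Omega_{ff}$. Let $K\ge1$ be its maximum. Then $N\le r(\Delta+\dots+\Delta^K)\le r\Delta^{K+1}$, so $K\ge J$.

*Part 1.* The choice $e_i=\operatorname{dist}(i)$ and $\eta_{ij}=e_j-e_i$ satisfies (1). Hence $\Gamma\ge K$.

Next, take a follower that attains $\rho$. There is an affine function $g$ with values $\pm1$ at the leaders and value $\rho$ at that follower. Put $e_i=g(\chi_i)$ on the followers. Put $\eta_{ij}=-g(\chi_j)$ when $j$ is a leader, and $\eta_{ij}=0$ otherwise. Since $\Omega$ annihilates affine functions, (1) holds. Hence $\Gamma\ge\rho$.

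*Part 2.* Extend $e_f$ by zero on the leaders. Then $\mathbf 1-e(t)=\exp(-\Omega t)\mathbf 1_l$, where $\mathbf 1_l$ is the indicator of the leaders. If $\operatorname{dist}(i)=K$, then $(\Omega^k\mathbf 1_l)_i=0$ for $k<K$. Also $\|\Omega\|_\infty\le2W$. For $t\le K/(18W)$, the inequality $k!\ge(k/\mathrm e)^k$ gives
$$|1-e_i(t)|\le\sum_{k\ge K}\frac{(2Wt)^k}{k!}\le\sum_{k\ge1}3^{-k}=\frac12 .$$

*Part 3.* The number $\mathbf 1^{\mathrm T}\Omega_{ff}\mathbf 1$ is the sum of the weights of the at most $r\Delta$ edges leaving the leaders. The Rayleigh quotient of $\mathbf 1$ is therefore at most $r\Delta W/N$. ∎

### B. Proofs of Lemmas 1–3

*Lemma 1.* The matrix $[f_j(b_l)]$ is triangular with unit diagonal, which gives independence. Applying $f_j$ to $x=\sum_l\alpha_lb_l$ gives
$$|\alpha_j|\le2\Bigl(1+\sum_{l>j}|\alpha_l|\Bigr).$$
Hence $1+\sum_{l\ge j}|\alpha_l|\le3(1+\sum_{l>j}|\alpha_l|)$. Since $k\le r$, part 1 follows.

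Conditions (2) are inherited by sublists and by subsets of $S$ containing them. A deletion shortens the list by at most one and cannot enlarge $\operatorname{span}S$. This proves part 2. Part 3 is immediate from (2). ∎

*Lemma 2.* Call the set $X$. Choose from $X$ a basis of $\operatorname{span}X$ of maximal volume. By Cramer's rule, the coordinates of every element of $X$ lie in $[-1,1]$. Divide the coordinate cube into at most $\lceil2r/\tau\rceil^r$ cubes of side at most $\tau/r$, and keep one element from each occupied cube. If $x$ and $x'$ share a cube, then $|f(x)-f(x')|\le\tau\max_X|f|$, because the basis vectors belong to $X$. ∎

*Lemma 3.* Consider Promote$(c)$ when $B_c$ is a pivot list of $S_c$ and the children's subtrees are pivot trees. Then $Q$ is a $\frac12$-sketch of $S_c\setminus B_c$.

If $Q\subset\operatorname{span}B_c$, every functional vanishing on $B_c$ vanishes on $Q$ and hence on $S_c$. The list is then complete. Otherwise $|f(y)|\ge\frac12\max_{S_c}|f|>0$, and Lemma 1(3) applies. Moving $y$ into $B_c$ leaves $S_c$ unchanged.

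We prove the correctness of Extract by induction on the level of the tree. When $x$ is removed from $B_c$, the proper ancestors of $c$ keep their lists, which remain complete pivot lists of smaller sets. By Lemma 1(2), one promotion completes $B_c$. The recursive extraction takes place in a subtree of smaller level. If $B_c$ ends empty, then $S_c$ is empty because homogeneous positions are nonzero, so $c$ has no children and can be deleted. Each recursive call lies below the previous one, so all modified cells lie on one path.

In Merge, the empty list is a pivot list. Each successful promotion increases its dimension by one, so at most $r$ promotions occur. Finally, neither operation adds an element to an existing set $S_c$, and only childless cells are deleted. This proves the last assertion. ∎

### C. Proof of Theorem 2

*Part 1.* Consider a forest that has received $k$ insertions. A tree of level $h$ descends from $2^h$ of them, so all levels are at most $\log_2k$. The number of trees increases only at an insertion without a merge, and at that moment all levels are distinct. Hence there are at most $1+\log_2k$ trees.

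Call the period between consecutive renamings in Step 4 a *phase*. A phase that starts with $N_0$ followers lasts at most $\max\{1,\lceil N_0/2\rceil\}$ events, by Step 3. Throughout the phase, including its end, the population therefore satisfies $N\ge\lfloor N_0/2\rfloor$. The young forest has received at most
$$N_0+N_0/2+1\le3N+3$$
insertions. The same bound at the end of the preceding phase shows that the old forest received at most $3N_0+3\le6N+6$ insertions.

The crown has $m\le N$ members and level at most $\lceil\log_2m\rceil$. Part 1 follows.

*Part 2.* The last coordinate of (3) gives $\sum_jw_{ij}=1$. Since positions are distinct, at least two coefficients are nonzero. A vector together with the support of its expansion in an independent set is a minimal dependent set. This gives the equilibrium unit. The bound on the weights follows from Lemma 1, or from the definition of $\rho$ at the crown root.

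*Part 3.* List the leaders first, then the crown cells by depth, and then the non-root forest cells by depth. Every edge points forward, and a directed path contains at most $1+H+(H-1)$ agents. In this order $\Omega_{ff}$ is triangular with unit diagonal. A follower lies in at most two cells, each cell has at most two children, and each cell has at most $r$ members. Only the crown root senses the leaders. The degree bounds follow.

*Part 4.* Let $e,\eta$ satisfy (1), so that $e_i=\sum_jw_{ij}(e_j-\eta_{ij})$. Form $Z_c$ and $\mu_c$ with $z=e$. By (4), every seat $c$ satisfies
$$Z_c(x)=Z_{c'}(x)-\sum_{b,j}\alpha_b^c(x)w_{bj}\eta_{bj}. \tag{C1}$$
Thus $\mu_c\le\Lambda\rho$ at the crown root, and $\mu_c\le\mu_{c'}+\Lambda^2$ at every other seat.

Since $Z_c(\bar\chi_i)=e_i$ for $i\in B_c$, every crown member has $|e_i|\le\Lambda\rho+H\Lambda^2$. By Lemma 1, every forest root has $\mu_c\le\Lambda^2\rho+H\Lambda^3$. Descending a forest tree adds at most $H\Lambda^2$. Therefore
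$$\Gamma\le\Lambda^2\rho+H\Lambda^3+H\Lambda^2\le2\Lambda^3(\rho+H).\qquad∎$$

### D. Proof of Theorem 3

*Storage.* Each agent hosts a record for itself. Each cell has a record, hosted by one of its members, that contains its level, list, functionals and sketch. One leader hosts a header record.

Two-way pointers join each cell to its members and its children. They also chain the roots of each forest into a list starting at the header, and join the header to the leaders and the crown root. During Step 5, the partial crowns are chained in the same way.

Two agents are linked if they host adjacent records or share a framework edge. Each agent hosts $O(1)$ records, and each record has $O(1)$ pointers, so the link degree is bounded. By Lemma 2, a record holds $O(H^{2r})$ numbers.

*Elementary steps.* The joining or departing agent coordinates the event. It keeps $O(1)$ *cursors*, each of which is a temporary link to the host of a record.

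- Reading or writing a record under a cursor costs $O(1)$ packets.
- To move a cursor along a pointer, the current host introduces the coordinator to the next host. The previous link is dropped if it is no longer needed.
- The coordinator creates a pointer between two records under cursors by an introduction.

Creating, deleting or rehosting a record takes $O(1)$ such steps. The coordinator hosts a cell while its list is temporarily empty. Returns from recursive calls follow parent pointers and need no further cursors.

*Cost.* From any agent, the header is reached in $O(H)$ steps by climbing a tree and following the root list. By Lemma 3, an extraction or merge at level $h$ costs $O(h+1)$. Two trees of equal level are found in two scans of the root list, the first of which records the levels seen. Steps 2–4 therefore cost $O(H)$.

The crown has $m\le2rH$ members, so discarding it costs $O(H)$. Round $j$ of Step 5 performs at most $m2^{-j}+1$ merges of consecutive trees, each at level at most $j$. The total cost of Step 5 is
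$$O\Bigl(H+\sum_{j\le\lceil\log_2m\rceil}j\,(m2^{-j}+1)\Bigr)=O(H).$$

Weights can change only in the crown, in created or modified forest cells, and in their children. Together with their ancestors these are $O(H)$ cells, and they are visited in one traversal from the roots. The old and new frameworks both have bounded degree, so the link degree stays bounded while the edges are replaced. ∎

### E. Proof of Theorem 4

Choose $0<\tau<1$ with $1/\tau>\max_{k\le N}\bar\Gamma(k)$. Consider the positions
$$y_k=\chi_2+\tau^k(\chi_1-\chi_2),\qquad k=1,\dots,N,$$
which lie in the leaders' simplex. For a permutation $\pi$, let the $t$-th newcomer have position $y_{\pi(t)}$ and contact leader $1$. Then let the followers leave in the order $y_1,y_2,\dots,y_N$.

*Step 1: the next follower to leave is within two links of leader 1.* Let $x$, at position $y_k$, be next to leave, and suppose it is farther away. Let $g$ be the barycentric coordinate belonging to leader $1$. Put $e_i=g(\chi_i)/\tau^k$ on the followers and $e_i=0$ on the leaders. Then $e_x=1$, and all other values lie in $[0,\tau]$.

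If follower $i$ does not sense leader $1$, then $e$ agrees with an affine function on $i$ and its in-neighbors. So (1) holds at $i$ with $\eta_{ij}=0$. If $i$ senses leader $1$, then neither $i$ nor any of its in-neighbors is $x$. So (1) holds at $i$ with $\eta_{ij}=e_j-e_i\in[-\tau,\tau]$. Rescaling gives $\Gamma\ge1/\tau$, a contradiction.

*Step 2: encoding an execution.* Consider an execution with $m$ local operations. Just before each flow-out, insert a fictitious *report*. It involves leader $1$, the departing agent and, if these two are not linked, a common neighbor. Step 1 guarantees that this is possible.

Ignore packets. The remaining *actions* are introductions, drops, reports and arrivals. Each has a *host* and one or two *guests*:

- the host of an introduction is the introducing agent;
- the host of a drop is either endpoint;
- the host of a report is the common neighbor if one is used, and leader $1$ otherwise;
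- the host of an arrival is leader $1$.

Except in an arrival, each guest is already linked to the host.

Each agent numbers its links by ports $1,\dots,\Delta$, and a new link takes the lowest free port. For each action in which it takes part, an agent appends one symbol to a private log. The symbol gives the type of action and the agent's role. It also gives the ports leading to the guests, for a host, or the port leading to the host, for a guest. Arrivals need no ports.

Concatenate the logs with separators, listing the leaders first and then the followers in order of arrival. The resulting word has length at most $3m+7N+r$, over an alphabet of size at most $9(\Delta+1)^2$.

*Step 3: the word determines $\pi$.* Suppose we have reconstructed a set of actions, with their participants, that forms an initial segment of every log. An agent's links change only in its own actions. We therefore know where each of its ports leads just before its next action. The guest of the $t$-th arrival in the log of leader $1$ is the $t$-th newcomer.

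Call an agent *ready* if its next symbol is a host symbol and the next symbol of each guest it names is a guest symbol pointing back to it. The host of the earliest unreconstructed action is ready, so a ready agent exists.

Let $u$ be any ready agent and $v$ one of the guests it names. The next action of $u$ involves $v$, and the next action of $v$ involves $u$. Each is therefore no later than the other, so they are the same action. This action is thus next for all its participants, and we can add it to the reconstructed set.

By induction, all actions are recovered. The reports, in their order in the log of leader $1$, list the newcomers in order of departure. This determines $\pi$.

*Step 4: counting.* If every permutation had an execution with at most $m$ operations, then
$$N!\le\bigl(9(\Delta+1)^2\bigr)^{3m+7N+r+1}.$$
Hence $m=\Omega(N\log N)$. The count covers all possible executions, so it does not depend on what the agents know. ∎

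### F. Proof of Corollary 1

Apply Lemma 1 first in a forest root and then in the crown root. Every follower of a zone then has coordinates of $\ell_1$-norm at most $\Lambda^2$ in the crown root of that zone. By convexity, the same bound holds on a ball of radius $\theta R$. In particular, the crown root is a basis of $\mathbb R^r$.

A point at distance $tR$ from the center of this ball is an affine combination of two antipodal points of the ball, with coefficients of $\ell_1$-norm $\max\{1,t/\theta\}$. Its coordinates in the crown root therefore have norm $O(1+t)$. The same holds for the leaders. All weights are thus well defined and bounded.

Let $c$ be the crown root of a zone, and let $x$ be a follower $k\ge0$ zones below it. Identity (C1) holds on all of $\mathbb R^r$, and $x$ is within distance $(k+1)R$ of the center of the ball. Hence $|Z_c(x)-Z_{c'}(x)|=O(k+1)$. Summing over the ancestors of a zone gives $\mu_c=O(L^2)$ at every crown root. The argument of Appendix C, applied within each zone, gives $\Gamma=O(L^2+\log N)$.

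Layerability, localizability and the degree bound follow as in Appendix C. Every edge lies in a set of diameter at most $R$. For the repair, a member of each zone hosts its header, and the headers of adjacent zones are joined by pointers. An event affects only its own zone and the weights of the crown roots of its child zones. Appendix D therefore applies.

For the lower bound, let $g(\chi)=|\chi-\chi_1|^2/R^2$. Put $e_i=g(\chi_i)$ on the followers and $e_i=0$ on the leaders. Define
$$\eta_{ij}=\frac{|\chi_i-\chi_j|^2}{R^2}-\begin{cases}g(\chi_j),&j\text{ a leader},\\0,&\text{otherwise}.\end{cases}$$
Both terms lie in $[0,1]$, so $|\eta_{ij}|\le1$. The function $g(\chi)-|\chi-\chi_i|^2/R^2$ is affine in $\chi$, so (1) holds. Hence $\Gamma\ge\max_i g(\chi_i)=\Omega(L^2)$, where the maximum is over the followers. Theorem 1 supplies the term $\log N$. ∎
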